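# Min-Max Optimisation under the Minty Condition from Noisy Function Values, with Optimal Exponents in the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study NonConvex-NonConcave (NC-NC) min-max problems whose objective can be evaluated anywhere in $\mathbb R^d$, but only with noise. Suppose that the gradient is $L$-Lipschitz and that a weak Minty variational inequality holds with parameter $\rho<2/L$, with or without convex constraints. We give a randomised algorithm that finds an $\epsilon$-stationary point from $\mathrm{poly}(d,\log(1/\epsilon))$ evaluations, each of which may carry an adversarial error of order $\epsilon^2/L$. Under zero-mean noise of variance $\sigma^2$, it uses on the order of $1+\sigma^2L^2\epsilon^{-4}$ evaluations. For unconstrained Lipschitz objectives satisfying the Minty inequality, the corresponding orders for a $(\delta,\epsilon)$-Goldstein stationary point are $\delta\epsilon$ and $1+\sigma^2(\delta\epsilon)^{-2}$. These orders hold for fixed $\rho L$, up to powers of $d$ and logarithms. Up to such factors they are optimal, even for convex-concave objectives. The algorithm adapts the covariance of a Gaussian smoothing and compares values at distant points. In contrast, a deterministic algorithm that sees only inexact gradients can need exponentially many of them, even when their errors are far smaller than $\epsilon$.

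## 1 Introduction

Zeroth-Order (ZO) methods are used for min-max problems whose objective comes from a simulation, an experiment or a closed model. Such sources rarely return exact values. General NC-NC problems are intractable even with exact gradients (Bernasconi et al., 2026), so some structure is required. A standard choice is the Minty Variational Inequality (MVI) or its weak form (Diakonikolas et al., 2021).

Farzin et al. (2025) analyse a ZO extragradient method under these conditions with exact values. They leave two matters open: noisy evaluations, and the choice of the matrix $B$ that shapes the Gaussian smoothing. Their bounds suggest that noise is expensive. The variance-reduced method takes $\mathcal O(\epsilon^{-2})$ steps, with batches proportional to $\epsilon^{-2}$ times the variance of the gradient estimator. Noise makes this variance grow like $\epsilon^{-2}$, giving $\epsilon^{-6}$ evaluations.

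We show that the optimal exponent is $4$ once polynomial dependence on the dimension is allowed, and we attain it by letting the algorithm learn $B$. In this sense, noise costs no more under the MVI than it does for a convex function of one variable.

### 1.1 Contributions

We consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, closed and convex, and $d=n+m$.

Our central result, Theorem 1, is a reduction for unconstrained problems under the MVI. It needs only a Lipschitz-type growth bound on $f$. Take any test that either accepts a point or finds a bounded move by which one player gains $\eta$. We find an accepted point with $\tilde{\mathcal O}(d^2)$ tests and $\tilde{\mathcal O}(d^3)$ values, each with error up to $\tilde\Omega(\eta/d)$. Suitable tests give the following bounds, with logarithms omitted.

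| Setting | Tolerated adversarial error | Evaluations | Additional evaluations under variance $\sigma^2$ |
|---|---|---|---|
| Smooth, unconstrained, MVI | $\epsilon^2/(Ld)$ | $d^3$ | $d^5\sigma^2L^2\epsilon^{-4}$ |
| Smooth, constrained, weak MVI, fixed $\rho L<2$ | $\epsilon^2/(Ld^2)$ | $d^4$ | $d^8\sigma^2L^2\epsilon^{-4}$ |
| Lipschitz, unconstrained, MVI | $\delta\epsilon/d^2$ | $d^5$ | $d^9\sigma^2(\delta\epsilon)^{-2}$ |

The powers of $\epsilon,\delta,L,\sigma$ are optimal (Proposition 1), and the distance to the Minty solution enters only through logarithms. We do not claim that the powers of $d$ are optimal. The gain over $\epsilon^{-6}$ therefore occurs when $\epsilon$ is below an inverse power of $d$.

In the first setting, a Lipschitz Hessian also lets us enforce both players' second-order conditions (Corollary 1). Theorem 5 shows that inexact gradients cannot replace inexact values for deterministic algorithms.

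### 1.2 Related work

**Variational inequalities:** Diakonikolas et al. (2021) introduced the weak MVI, and Pethick et al. (2022) treated constraints. Alacaoglu et al. (2024) reached the range $\rho<2/L$, in our normalisation, with first-order oracles.

The closest high-accuracy result is that of Anagnostides et al. (2025), who solve Lipschitz MVI problems with $\mathrm{poly}(d,\log(1/\epsilon))$ operator evaluations. Soleymani et al. (2026) give a resolvent version. We borrow their principle that a non-stationary point yields a strict cut. The cuts of Anagnostides et al. have margin of order $\epsilon^2$, so a direct finite-difference implementation calls for value errors of order $\epsilon^4$.

**Noisy ZO optimisation:** For convex minimisation, Agarwal et al. (2011) obtained the optimal stochastic rate up to powers of $d$ and logarithms. Belloni et al. (2015) and Risteski and Li (2016) studied adversarial errors, and Dvinskikh et al. (2022) treated convex-concave problems. Hu et al. (2016) showed that biased gradient estimates limit the attainable convex rates. We know of no earlier result with the exponents above under the MVI.

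**Adaptive Gaussian smoothing:** Smoothing with a general matrix $B$ appears in Nesterov and Spokoiny (2017). Lee and Valiant (2016) use Gaussians of varying shape to minimise star-convex functions. Our update and its log-determinant analysis are modelled on the bandit Newton methods of Lattimore and György (2023) and Fokkema et al. (2024). Those methods rely on convexity, and Lemma 1 is our replacement for it. The paths underlying that lemma oscillate in logarithmic time, a device used for kinetic equations by Dietert et al. (2025).

**Goldstein stationarity and local equilibria:** Zhang et al. (2020) gave finite-time Goldstein guarantees for minimisation, and Davis et al. (2022) found descent directions by cutting planes. Shi and Luo (2026) treat nonsmooth nonconvex-concave problems. Mazumdar et al. (2019) and Gupta et al. (2024) design dynamics that are attracted to local Nash equilibria rather than to other stationary points.

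**Outline:** Section 2 describes the setting and the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

**Notation:** We write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$, $J=\mathrm{diag}(I_n,-I_m)$ and $F=J\nabla f$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The normal cone of $\mathcal Z$ is $N_{\mathcal Z}$, the projection onto it is $\mathrm{Proj}$, and $\mathbb B_r(z)$ is a closed ball. We set $\mathrm{clip}(s)=\min\{1,\max\{0,s\}\}$.

The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements. Each upper bound involves an integer $T$ that can be taken logarithmic in the problem data, and $\tilde{\mathcal O}$ hides a fixed power of $T$.

## 2 Preliminaries, Problem of Interest, and Algorithm

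### 2.1 Preliminaries and Problem of Interest

**Definition 1 (Noisy oracle).** A *$\Delta$-accurate oracle* answers each query $z\in\mathbb R^d$ with a number $\hat f(z)$ such that $|\hat f(z)-f(z)|\le\Delta$. The error may depend on the whole past, including all random numbers drawn so far.

**Definition 2 (Stationary points).** For differentiable $f$, a point $z\in\mathcal Z$ is *$\epsilon$-stationary* if $\mathrm{dist}(0,F(z)+N_{\mathcal Z}(z))\le\epsilon$. For Lipschitz $f$ and $\mathcal Z=\mathbb R^d$, let $\partial_\delta f(z)$ be the convex hull of the Clarke subgradients on $\mathbb B_\delta(z)$. The point $z$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\mathrm{dist}(0,\partial_\delta f(z))\le\epsilon$.

We use one of two structural assumptions. The constants in our assumptions and theorems are known to the algorithm, but $z^*$ is not.

**Assumption 1 (MVI).** $\mathcal Z=\mathbb R^d$, $f$ is locally Lipschitz, and some $z^*\in\mathbb B_R(0)$ satisfies $\langle F(z),z-z^*\rangle\ge0$ for almost every $z$.

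**Assumption 2 (Weak MVI).** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$. There are $\rho\in[0,2/L)$ and $z^*\in\mathcal Z\cap\mathbb B_R(0)$ such that
$$\langle v,z-z^*\rangle+\tfrac\rho2|v|^2\ge0\qquad\text{for all }z\in\mathcal Z,\ v\in F(z)+N_{\mathcal Z}(z).$$

**Problem 1.** Under Assumption 1 or 2, find an approximate stationary point of (1) from noisy values of $f$.

The following notion lets us treat several kinds of stationarity together.

**Definition 3 (Deviation and test).** An *$\eta$-deviation* at $z$ is a vector $D$ with $|D|\le R$ such that either

- $D=(D_x,0)$ and $f(z+D)\le f(z)-\eta$, or
- $D=(0,D_y)$ and $f(z+D)\ge f(z)+\eta$.

An *$\eta$-test* is a possibly randomised procedure that, given $z$, accepts it or returns an $\eta$-deviation at $z$.

### 2.2 The Algorithm & Adaptive Gaussian Smoothing

Assumption 1 says that $f$ never decreases along the flow $\dot z=J(z-z^*)$. A deviation at an iterate $z_k$ reveals an arc of the same flow, centred at $z_k$, along which $f$ does decrease. We thicken this arc into a Gaussian tube that is pinched at both ends. Averaging the MVI over the tube gives a quadratic inequality for $z^*$ whose coefficients are averages of function values. This inequality moves the iterate and reshapes the tube.

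Fix an integer $T$ and put
$$\theta=\frac1{dT^2},\quad\mu=\frac1{dT^3},\quad\lambda=\frac1{dT^6},\quad\zeta=\frac1{d^2T^{10}},\quad K=d^2T^9.$$
A *sample* consists of independent $t\sim\mathrm{Unif}[-T,T]$ and $\alpha,\beta\sim\mathcal N(0,I_d)$. Define the following functions of $t$:
$$\tau=\frac1{1+e^{-t}},\quad\chi=\tau(1-\tau),\quad\nu=1-2\tau,\quad a=\iota\chi^2+12\chi-1,\quad b=-3\nu.$$
Here $\iota=1$, except in one subroutine for Theorem 4, where $\iota=0$. With dots denoting derivatives in $t$, set
$$w=a\alpha+b\beta,\qquad M=\tfrac12(w\beta^\top+\beta w^\top)-bI,$$
$$\ell=T\beta+\mu\big[(\dot a-b)\alpha+(a+\dot b)\beta+(b-\operatorname{tr}M)w\big].$$
The state is a pair $(z,B)$ with $B\succ0$, and we write $A=B^{-1/2}$.

**Algorithm 1 (Update of $(z,B)$).**

1. For $i=1,\dots,d$ in turn, draw a sample, form $M_i$ and $\ell_i$, and obtain an observation $\hat H_i\in[0,1]$.
2. Set $S=\frac\lambda d\sum_i\hat H_iM_i$, $\ s=\frac\lambda d\sum_i\hat H_i\ell_i$ and $W=I+S+S^2$.
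3. Set $z'=z-\frac12AW^{-1}s$ and $B'=B^{1/2}WB^{1/2}$.
4. Return $B^+=B'+\zeta R^{-2}I$ and $z^+=(B^+)^{-1}B'z'$.

**Algorithm 2 (Adaptive smoothing).** Start from $z_0=0$ and $B_0=I/(TR^2)$. For $k=0,\dots,K-1$, with $(z,B)=(z_k,B_k)$:

1. Run the $\eta$-test at $z$. Return $z$ if it accepts. Otherwise let $D$ be the deviation.
2. For $j=0,\dots,T$, query $p_j=z+e^{j-T}D$ if $D$ moves $x$, and $p_j=z+e^{-j}D$ if $D$ moves $y$.
3. Let $(p,q)$ be a consecutive pair $(p_j,p_{j+1})$ maximising $\hat f(p_j)-\hat f(p_{j+1})$. Store $\hat f(q)$ and put $\gamma=\eta/(2T)$.
4. Obtain $(z_{k+1},B_{k+1})$ from Algorithm 1. The observation for a sample is $\mathrm{clip}\big((\hat f(Z)-\hat f(q))/\gamma\big)$, where
$$Z=z+e^{\tau J}(p-z)+\mu\chi^2A\alpha+\mu\chi JA(\beta+2\nu\alpha).\tag{2}$$

The run fails if no point is accepted. Apart from the test, each iteration uses only elementary functions and standard operations on $d\times d$ matrices.

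## 3 Main Results

We first state the inequality that drives the update. Given a state $(z,B)$ and a target $z^*$, let
$$u=B^{1/2}(z^*-z),\qquad\mathcal L=\partial_t+\beta\cdot\nabla_\alpha+(w-\alpha-u/\mu)\cdot\nabla_\beta.$$

**Definition 4 (Probe).** A *probe* is a locally Lipschitz function $H(t,\alpha,\beta)\in[0,1]$, with gradient of at most polynomial growth, such that

- (P1) $\mathcal LH\ge0$ almost everywhere;
- (P2) $\|H(-T,\cdot)-1\|_2\le\frac1{16}$ and $\|H(T,\cdot)\|_2\le\frac1{16}$;
- (P3) $\|B^{1/2}\nabla_\beta H\|_2\le e^{T/2}/R$.

In Algorithm 2 the probe is the observation computed from the exact value $f(Z)$. Property (P1) comes from the MVI, and (P2) from the deviation.

**Lemma 1.** Let $T\ge C\log(2d)$ and $|u|\le1$. Every probe satisfies
$$\mathbb E[HQ]\le-\frac{\theta}{3T},\qquad\text{where }Q=u^\top Mu+\langle\ell,u\rangle-\theta\operatorname{tr}M.$$

Lemma 1 is proved in Appendix A. Its conclusion contains no derivative of $H$, which is why it survives noise. The trace term plays the role of the smoothing error in Lemma 1 of Farzin et al. (2025). Here it is paid for by the growth of $\log\det B$, so the smoothing radius need not be small.

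**Theorem 1.** Let Assumption 1 hold, with $|\nabla f(z)|\le G(1+|z-z^*|/R)$ almost everywhere. Let
$$0<\eta\le GR,\qquad T\ge C\log\frac{2dGR}{\eta},\qquad\Delta\le\frac{\eta}{dT^6}.$$
Run Algorithm 2 with any $\eta$-test and any $\Delta$-accurate oracle. It makes at most $K$ tests and $K(d+T+1)$ further evaluations. With probability at least $1/2$, it returns an accepted point, and its iterates and these further queries all lie in $\mathbb B_{e^TR}(0)$.

This theorem and the remaining results of the section are proved in Appendix B.

### 3.1 Unconstrained Differentiable Problem

When the gradient is large, a gradient step by one of the players is a deviation. This gives the first application.

**Theorem 2.** Let Assumption 1 hold, let $\nabla f$ be $L$-Lipschitz, and let $0<\epsilon\le LR$. If
$$T\ge C\log\frac{2dLR}{\epsilon},\qquad\Delta\le\frac{\epsilon^2}{32LdT^6},$$
then $\tilde{\mathcal O}(d^3)$ calls to a $\Delta$-accurate oracle suffice to find $z$ with $|\nabla f(z)|\le\epsilon$, with probability at least $0.9$.

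The MVI does not make every stationary point a local equilibrium. Let $\varphi$ be smooth, nondecreasing, zero near $0$ and equal to one on $[1,\infty)$. On $\mathbb R^2\times\mathbb R$, the function $\varphi(|x|)(2+x_1/|x|)-y^2$ satisfies the MVI at the origin. The point $x=(2,0)$, $y=0$ is stationary, but has negative curvature in $x_2$. A stronger test excludes such points.

**Corollary 1.** Let $f$ and $\epsilon$ be as in Theorem 2. Suppose also that $\nabla^2f$ is $L_2$-Lipschitz, and let $0<\epsilon_2\le L_2R$. Put
$$\eta=\min\Big\{\frac{\epsilon^2}{32L},\frac{\epsilon_2^3}{24L_2^2}\Big\},\qquad T\ge C\log\frac{2dLR^2}{\eta},\qquad\Delta\le\frac\eta{d^3T^6}.$$
With probability at least $0.9$, $\tilde{\mathcal O}(d^4)$ calls to a $\Delta$-accurate oracle suffice to find $z$ with
$$|\nabla f(z)|\le\epsilon,\qquad\nabla^2_{xx}f(z)\succeq-\epsilon_2I,\qquad\nabla^2_{yy}f(z)\preceq\epsilon_2I.$$

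### 3.2 Constrained Differentiable Problem

We pass to the saddle envelope (Attouch and Wets, 1983; Grimmer et al., 2023). It removes the constraints and, by a known resolvent argument (Bauschke et al., 2021; Alacaoglu et al., 2024), turns the weak MVI into the MVI. We show that its values can be computed with an error linear in $\Delta$.

**Theorem 3.** Let Assumption 2 hold, let $|\nabla f(0)|\le G_0$, and suppose that projections onto $\mathcal Z$ are available. Put $\kappa=\min\{\frac12,1-\frac{\rho L}2\}$ and let $0<\epsilon\le LR$. If
$$T\ge C\log\frac{2d(G_0+LR)}{\kappa\epsilon},\qquad\Delta\le\frac{\kappa^3\epsilon^2}{Ld^2T^7},$$
then $\tilde{\mathcal O}(d^4/\kappa)$ calls to a $\Delta$-accurate oracle suffice to find an $\epsilon$-stationary point, with probability at least $0.9$.

The set $\mathcal Z$ may be unbounded, and queries may lie outside it. Taking $\mathcal Z=\mathbb R^d$ covers the Euclidean weak MVI of Farzin et al. (2025), who require $\rho<1/(8L)$. With constraints, Assumption 2 is the condition of Pethick et al. (2022), which differs from the proximal condition of Farzin et al.

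### 3.3 Unconstrained Non-differentiable Problem

Without smoothness, a gradient step need not be a deviation. We use Algorithm 1 a second time, to search for the direction of a deviation.

**Theorem 4.** Let Assumption 1 hold, let $f$ be $L_0$-Lipschitz, and let $0<\epsilon\le L_0$ and $0<\delta\le R$. If
$$T\ge C\log\frac{2dL_0R}{\delta\epsilon},\qquad\Delta\le\frac{\delta\epsilon}{8d^2T^{12}},$$
then $\tilde{\mathcal O}(d^5)$ calls to a $\Delta$-accurate oracle suffice to find a $(\delta,\epsilon)$-Goldstein stationary point, with probability at least $0.9$.

The MVI is imposed on $f$ itself, whereas Farzin et al. (2025) impose a weak MVI on a smoothing of $f$. The constant $L_0$ enters only through $T$.

### 3.4 Stochastic noise, optimality, and gradient oracles

**Corollary 2.** In Theorems 2–4, replace the oracle by one whose error, conditionally on the past and the query, has variance at most $\sigma^2$ and mean at most $\Delta/2$ in absolute value. The conclusions then hold with, respectively,
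$$\tilde{\mathcal O}\Big(d^3+\frac{d^5\sigma^2L^2}{\epsilon^4}\Big),\qquad\tilde{\mathcal O}\Big(\frac{d^4}\kappa+\frac{d^8\sigma^2L^2}{\kappa^7\epsilon^4}\Big),\qquad\tilde{\mathcal O}\Big(d^5+\frac{d^9\sigma^2}{\delta^2\epsilon^2}\Big)$$
evaluations.

The matching lower bounds follow from a standard two-point argument, as in Jamieson et al. (2012).

**Proposition 1.** Consider possibly randomised algorithms that succeed with probability at least $0.9$ on every unconstrained convex-concave objective in the stated class with a saddle point in $\mathbb B_R(0)$.

1. For $L$-Lipschitz gradients and $4\epsilon\le LR$, finding an $\epsilon$-stationary point is impossible if $\Delta\ge8\epsilon^2/L$. Under independent $\mathcal N(0,\sigma^2)$ noise it requires $\sigma^2L^2/(100\epsilon^4)$ evaluations.
2. For $L_0$-Lipschitz objectives with $2\epsilon\le L_0$ and $2\delta\le R$, finding a $(\delta,\epsilon)$-Goldstein stationary point is impossible if $\Delta\ge4\delta\epsilon$. Under the same Gaussian noise it requires $\sigma^2/(25\delta^2\epsilon^2)$ evaluations.

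Many ZO methods turn values into gradient estimates and then run a first-order method. The next theorem shows how much information this can lose.

**Theorem 5.** There are absolute constants $c,C,L>0$ with the following property. Let $d$ be a sufficiently large multiple of $3$, let $m=d/3$, and let $d\le R\le2^d$. Suppose that a deterministic algorithm sees $f$ only through gradients with adversarial error at most $Cd/R$. If it finds a $d^{-C}$-stationary point of every $f$ with $L$-Lipschitz gradient satisfying Assumption 1, then it makes at least $2^{d^c}$ queries in the worst case.

For $R=2^d$, these gradients have exponentially small errors. On the same class, Theorem 2 needs only $\mathrm{poly}(d)$ values with errors $1/\mathrm{poly}(d)$.

**Remark 1.** Theorem 5 is stated for deterministic algorithms because we use the lower bound of Bernasconi et al. (2026) in that form. Our reduction also transfers any randomised version of their bound, by choosing the hidden point $s^*$ in the proof uniformly at random.

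## 4 Conclusion And Future Research Directions

Up to powers of the dimension and logarithms, we determined the admissible noise level and the stochastic evaluation complexity of smooth weak MVI problems and of unconstrained Lipschitz MVI problems. Both agree with the convex-concave case.

The method is theoretical: its constants are large, and we have not tested it numerically. Open questions include the optimal powers of $d$, the constrained non-differentiable case, and whether the same guarantees are possible with feasible queries only.

## A Complementary Lemmas

Throughout, $T\ge C\log(2d)$ and the constants in $\mathcal O(\cdot)$ are absolute. We have
$$\dot\tau=\chi,\qquad\dot\chi=\chi\nu,\qquad\dot\nu=-2\chi,\qquad\nu^2=1-4\chi.$$
Also $a^2+b^2\le16$, and $\dot a,\dot b$ are bounded.

Put $X_1=\chi^2\alpha$ and $X_2=\chi(\beta+2\nu\alpha)$. Direct differentiation gives $\mathcal LX_1=\chi^2(\beta+2\nu\alpha)$ and
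$$\mathcal LX_2=\chi\big[(3\nu+b)\beta+(2\nu^2-4\chi+a-1)\alpha-u/\mu\big].$$
By the choice of $a$ and $b$,
$$\mathcal LX_1=\chi X_2,\qquad\mathcal LX_2=\chi(\iota X_1-u/\mu).\tag{3}$$

**Lemma 2 (Moments).** For every matrix $E$ and unit vector $v$,
$$\|\operatorname{tr}(EM)\|_2\le6\|E\|_F,\qquad\|\langle\ell,v\rangle\|_2\le2T.$$
If $|u|\le1$, then $\|Q\|_2\le3T$, and in Algorithm 1
$$\mathbb E|Su|^2+\mathbb E|s|^2+\theta\,\mathbb E\|S\|_F^2=\mathcal O(\lambda^2T^2).$$

*Proof.* Condition on $t$. We may replace $E$ by its symmetric part. Then
$$\operatorname{tr}(EM)=a\,\alpha^\top E\beta+b(\beta^\top E\beta-\operatorname{tr}E)$$
has mean zero and variance $(a^2+2b^2)\|E\|_F^2\le32\|E\|_F^2$.

The variable $\operatorname{tr}M$ is a sum of $d$ independent centred variables with bounded fourth moments, so its $L^4$ norm is $\mathcal O(\sqrt d)$. Hence $\|\langle\ell,v\rangle\|_2\le T+\mathcal O(\mu\sqrt d)\le2T$. It follows that $\|Q\|_2\le6+2T+6\theta\sqrt d\le3T$.

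Now let $Y_i\in\mathbb R^k$ be a function of the $i$th sample with $\|\langle Y_i,v\rangle\|_2\le m_0$ for all unit $v$. Since $\hat H_i\in[0,1]$, the conditional mean of $\hat H_iY_i$ given the past has norm at most $m_0$. The centred parts are martingale differences with second moment at most $km_0^2$. Therefore
$$\mathbb E\Big|\frac1d\sum_i\hat H_iY_i\Big|^2\le2m_0^2(1+k/d).$$
Apply this to $M_iu$ and $\ell_i$ with $k=d$, and to $M_i$ with $k=d^2$. Finally use $\theta d\le1$. ∎

*Proof of Lemma 1.* Let $\phi$ be locally Lipschitz with gradient of polynomial growth. Integration by parts in $t$ and against the Gaussian density gives
$$2T\,\mathbb E\big[\phi\,\mathcal LH+H\,\mathcal L^\dagger\phi\big]=\mathbb E_{\alpha,\beta}[\phi H]\Big|_{t=-T}^{t=T},\tag{4}$$
where
$$\mathcal L^\dagger\phi=\mathcal L\phi+\phi\,\big(\langle\beta,u\rangle/\mu-\operatorname{tr}M\big).$$
Indeed, the vector field of $\mathcal L$ has divergence $db$, the density contributes $-\langle\beta,w-u/\mu\rangle$, and $\operatorname{tr}M=\langle\beta,w\rangle-db$.

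Take $\phi=1+\langle w,u\rangle/T$. Since $\theta=\mu T$,
$$\theta\mathcal L\phi=\mu\big\langle(\dot a-b)\alpha+(a+\dot b)\beta+bw,\,u\big\rangle-b|u|^2,$$
$$\theta\phi\big(\langle\beta,u\rangle/\mu-\operatorname{tr}M\big)=T\langle\beta,u\rangle+\langle w,u\rangle\langle\beta,u\rangle-\theta\operatorname{tr}M-\mu\langle w,u\rangle\operatorname{tr}M.$$
Adding these shows that $\theta\mathcal L^\dagger\phi=Q$.

Apply (4) to $\phi_+=\max\{\phi,0\}$. Almost everywhere, $\theta\mathcal L^\dagger\phi_+=Q\mathbf 1_{\phi>0}$, and $\phi_+\mathcal LH\ge0$ by (P1). For each $t$ we have $\mathbb E_{\alpha,\beta}\phi_+\ge1$ and $\|\phi_+\|_2\le2$. By (P2), the right side of (4) is at most $\frac18-\frac78$. Thus
$$\mathbb E[HQ\mathbf 1_{\phi>0}]\le-\frac{3\theta}{8T}.$$
Given $t$, the variable $\langle w,u\rangle$ is centred Gaussian with variance at most $16$, so $\mathbb P(\phi\le0)\le e^{-T^2/32}$. By Lemma 2 and Cauchy–Schwarz, the rest of $\mathbb E[HQ]$ is at most $3Te^{-T^2/64}\le\theta/(24T)$. ∎

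For a target $z^*\in\mathbb B_R(0)$, put $r=Re^{-T}$ and define the nonnegative potential
$$\Phi(z,B)=|B^{1/2}(z^*-z)|^2+\theta\log\det(I+r^{-2}B^{-1}).$$

**Lemma 3 (Termination).** Consider a process that starts from $(0,I/(TR^2))$ and at each step either stops or applies Algorithm 1. Write $\Phi_k=\Phi(z_k,B_k)$. Suppose that, whenever it updates with $\Phi_k\le1$, there is a probe $H$, fixed before the samples are drawn, such that
$$|\hat H_i-H(t_i,\alpha_i,\beta_i)|\le\frac2{dT^5}\quad\text{for all }i.\tag{5}$$
Then, with probability at least $1-20/T$, it stops at some $k<K$ with $\Phi_0,\dots,\Phi_k\le1$. Moreover, $\Phi_k\le1$ implies
$$\|A_k\|\le dT^5R,\qquad|z_k-z^*|\le dT^5R.\tag{6}$$

*Proof.* We always have $B_k\succeq\zeta R^{-2}I$, which gives (6). Consider one update with $\Phi\le1$, conditionally on everything preceding its samples.

Since $W\succeq\frac34I$, completing the square gives
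$$|B'^{1/2}(z^*-z')|^2\le|u|^2+u^\top Su+\langle s,u\rangle+|Su|^2+\tfrac13|s|^2.$$

Next, $\log\det(I+r^{-2}B^{-1})=\log\det(B+r^{-2}I)-\log\det B$. Put $V=r^2B(I+r^2B)^{-1}$, so that $0\preceq V\preceq I$. By concavity, replacing $B$ by $B'$ increases $\log\det(B+r^{-2}I)$ by at most $\operatorname{tr}(V(S+S^2))$. It increases $\log\det B$ by at least $\operatorname{tr}S-\frac12\|S\|_F^2$, because $\log(1+x+x^2)\ge x-x^2/2$ for all real $x$.

Step 4 raises $\Phi$ by at most $\zeta$. Indeed, $B^+\succeq B'$, and the quadratic
$$v\mapsto|B'^{1/2}(v-z')|^2+\zeta|v|^2/R^2$$
equals $|(B^+)^{1/2}(v-z^+)|^2$ plus a nonnegative constant. Altogether,
$$\Phi^+-\Phi\le\frac\lambda d\sum_i\hat H_i\big(Q_i+\theta\operatorname{tr}(VM_i)\big)+|Su|^2+\tfrac13|s|^2+\tfrac32\theta\|S\|_F^2+\zeta.\tag{7}$$

We have $\|AV\|\le r/2$ and $\|w\|_2\le4\sqrt d$. Gaussian integration by parts and (P3) therefore give
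$$\big|\mathbb E[H\operatorname{tr}(VM)]\big|=\big|\mathbb E\langle AVw,B^{1/2}\nabla_\beta H\rangle\big|\le2\sqrt d\,e^{-T/2}\le T^{-2}.$$
By (5) and Lemma 2, replacing $\hat H_i$ by $H$ in the first term of (7) changes its expectation by $\mathcal O(\lambda/(dT^4))$. Note that
$$\frac\lambda{dT^4}=\lambda^2T^2=\zeta=\frac{\lambda\theta}{T^2}=\frac1{KT}.$$
Lemmas 1 and 2 now yield
$$\mathbb E\Phi^+-\Phi\le-\frac1{3K}+\mathcal O\Big(\frac1{KT}\Big)\le-\frac1{4K}.$$

Initially $\Phi_0\le1/T+\theta d\log(1+Te^{2T})\le4/T$. Let $k_*$ be the first index at which the process stops, or $\Phi_k>1$, or $k=K$. Optional stopping gives
$$\mathbb E\Phi_{k_*}+\frac{\mathbb Ek_*}{4K}\le\frac4T.$$
Hence $\mathbb P(\Phi_{k_*}>1)\le4/T$ and $\mathbb P(k_*=K)\le16/T$. ∎

**Lemma 4 (Finite differences).** If $\nabla f$ is $L$-Lipschitz and $\Delta>0$, then $d+1$ calls to a $\Delta$-accurate oracle estimate $\nabla f(z)$ within $2\sqrt{dL\Delta}$.

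*Proof.* A forward difference with step $s$ has error at most $Ls/2+2\Delta/s$ in each coordinate. Take $s=2\sqrt{\Delta/L}$. ∎

For the last lemma, let $\nabla f$ be $L$-Lipschitz on $\mathcal Z$, let $\kappa\in(0,\frac12]$, and put $h=(1-\kappa)/L$. For $z\in\mathbb R^d$, the map $v\mapsto z-hF(\mathrm{Proj}\,v)$ is a $(1-\kappa)$-contraction. Let $v(z)$ be its fixed point, and define
$$P(z)=\mathrm{Proj}\,v(z),\qquad\Lambda(p,z)=f(p)+\frac{\langle p-z,J(p-z)\rangle}{2h},\qquad\bar f(z)=\Lambda(P(z),z).$$

**Lemma 5 (Saddle envelope).**

1. The map $P$ is $(1/\kappa)$-Lipschitz, $\nabla\bar f$ is $(4L/\kappa)$-Lipschitz, and
$$J\nabla\bar f(z)=(z-P(z))/h\in F(P(z))+N_{\mathcal Z}(P(z)).$$
2. If $|\hat v-v(z)|\le e_0$ and $\hat P=\mathrm{Proj}\,\hat v$, then
$$|\Lambda(\hat P,z)-\bar f(z)|\le\frac{2e_0^2}h,\qquad\mathrm{dist}\big(0,F(\hat P)+N_{\mathcal Z}(\hat P)\big)\le|\nabla\bar f(z)|+\frac{2e_0}h.$$
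3. Iterating the contraction $j$ times from $v_0=z$, with gradient errors at most $e_1$, gives
$$|v_j-v(z)|\le\frac h\kappa\big((1-\kappa)^j|F(\mathrm{Proj}\,z)|+e_1\big).$$

*Proof.* Part 3 and the Lipschitz bound on $P$ are the usual contraction estimates.

Put $\xi=(v(z)-P)/h\in N_{\mathcal Z}(P)$. The fixed-point equation reads $(z-P)/h=F(P)+\xi$, that is, $J\nabla_p\Lambda(P,z)=-\xi$. Since $hL<1$, the function $\Lambda(\cdot,z)$ is convex-concave, so $P$ is its saddle point on $\mathcal Z$.

Write $P(z_i)=(x_i',y_i')$ for $i=1,2$. By the saddle inequalities, $\bar f(z_2)-\bar f(z_1)$ lies between the values of $\Lambda(p,z_2)-\Lambda(p,z_1)$ at $p=(x_2',y_1')$ and $p=(x_1',y_2')$. As $z_2\to z_1$, both values equal
$$\langle J(z_1-P(z_1)),z_2-z_1\rangle/h+o(|z_2-z_1|).$$
This gives the gradient formula. Its Lipschitz constant is at most $(1+1/\kappa)/h\le4L/\kappa$.

For part 2, put $\hat\xi=(\hat v-\hat P)/h\in N_{\mathcal Z}(\hat P)$. Both $\mathrm{Proj}$ and $I-\mathrm{Proj}$ are nonexpansive, so $|\hat P-P|\le e_0$ and $|\hat\xi-\xi|\le e_0/h$. This gives the residual bound.

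In the $x$ block,
$$0\le\langle\xi_x,P_x-\hat P_x\rangle\le\langle\xi_x-\hat\xi_x,P_x-\hat P_x\rangle,$$
and likewise in the $y$ block. Hence the linear term in the expansion of $\Lambda(\hat P,z)$ about $P$ is at most $e_0^2/h$ in absolute value. The remainder is at most $(L+1/h)e_0^2/2\le e_0^2/h$. ∎

## B Proof of Theorems and Corollaries

In each upper bound we may assume that $\Delta$ equals its largest permitted value.

**Proof of Theorem 1.** The counts are immediate. We verify the hypothesis of Lemma 3 at a state with $\Phi\le1$ where the test returns $D$. Write $\Pi$ for any quantity bounded by a fixed power of $2dTGR/\eta$. For large $C$, each of the finitely many such quantities below is at most $e^{T/2}$.

By (6), $|f(z+e^{-T}D)-f(z)|\le\Pi e^{-T}\eta$. Thus $\hat f(p_0)-\hat f(p_T)\ge\eta/2$, and the selected pair satisfies $\hat f(p)-\hat f(q)\ge\gamma$. For either kind of deviation, $q-z=e^J(p-z)$, and $|e^{\tau J}(p-z)|\le R$ for $\tau\in[0,1]$.

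Put $g=\mathrm{clip}((f-\hat f(q))/\gamma)$ and $H=g(Z)$. Since $\Delta/\gamma\le2/(dT^5)$, condition (5) holds. Also,
$$g(p)\ge1-\Delta/\gamma,\qquad g(q)\le\Delta/\gamma.\tag{8}$$

*(P1).* By (2), (3) and $J^2=I$,
$$\mathcal LZ=\chi\big[Je^{\tau J}(p-z)+\mu AX_2+\mu JAX_1-JAu\big]=\chi J(Z-z^*).$$
Almost everywhere, $\nabla g$ is a nonnegative multiple of $\nabla f$. For fixed $t$ and $\alpha$, the map $\beta\mapsto Z$ is an affine bijection, so null sets pull back to null sets. Assumption 1 therefore gives, almost everywhere,
$$\mathcal LH=\chi\langle J\nabla g(Z),Z-z^*\rangle\ge0.$$

*(P2).* Put $\varrho=1+|\alpha|+|\beta|$. By (6), the points $p,q,Z$ lie within $\Pi R\varrho$ of $z^*$. On that ball, $g$ is $(\Pi\varrho/R)$-Lipschitz. In particular, $\nabla H$ has polynomial growth.

At $t=-T$ we have $|Z-p|\le\Pi Re^{-T}\varrho$, and at $t=T$ the same bound holds for $|Z-q|$. Together with (8), this bounds both norms in (P2) by $2/(dT^5)+\Pi e^{-T}\le1/16$.

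*(P3).* We have $B^{1/2}\nabla_\beta H=\mu\chi J\nabla g(Z)$, whose $L^2$ norm is at most $\Pi/R$.

Lemma 3 now applies. While $\Phi_k\le1$, the iterate and the points $p_j$ have norm at most $(dT^5+2)R\le e^TR$. By Markov's inequality, each sampled point leaves $\mathbb B_{e^TR}(0)$ with conditional probability at most $\Pi e^{-T}$. There are at most $dK$ samples, so these events have total probability at most $1/T$. The success probability is at least $1-21/T\ge1/2$. ∎

Below we run Algorithm 2 up to four times. The probability that no run returns a point is then at most $1/16$.

**Proof of Theorem 2.** The MVI and continuity give $\nabla f(z^*)=0$, so we may take $G=LR$. By Lemma 4, the test can compute $\hat g$ with $|\hat g-\nabla f(z)|\le\epsilon/4$. It accepts if $|\hat g|\le3\epsilon/4$, in which case $|\nabla f(z)|\le\epsilon$.

Otherwise one block of $\hat g$ has norm above $\epsilon/2$. That player moves a distance $\epsilon/(4L)\le R$, along $-\hat g_x$ or $\hat g_y$ respectively, and gains at least
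$$\frac\epsilon{4L}\cdot\frac\epsilon4-\frac L2\Big(\frac\epsilon{4L}\Big)^2=\frac{\epsilon^2}{32L}.$$
Apply Theorem 1 with this value of $\eta$. Each test uses $d+1$ evaluations. ∎

**Proof of Corollary 1.** First run the preceding test. If it accepts, estimate the Hessian entries by second-order forward differences with step $s=\epsilon_2/(16dL_2)$. Each entry has error at most $2L_2s+4\Delta/s^2\le\epsilon_2/(4d)$. This gives a symmetric estimate with operator-norm error at most $\epsilon_2/4$.

Accept if its $xx$ block is $\succeq-\frac34\epsilon_2I$ and its $yy$ block is $\preceq\frac34\epsilon_2I$. The claimed inequalities then hold.

If the $xx$ condition fails, we obtain a unit vector $v$ with $v^\top\nabla^2_{xx}f(z)v\le-\epsilon_2/2$. The two moves $\pm(\epsilon_2/L_2)(v,0)$ change $f$ on average by at most
$$-\frac{\epsilon_2^3}{4L_2^2}+\frac{\epsilon_2^3}{6L_2^2}\le-2\eta.$$
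The move with the lower observed value gains at least $2\eta-2\Delta\ge\eta$. The $yy$ case is symmetric. This is an $\eta$-test with $\mathcal O(d^2)$ evaluations, and Theorem 1 applies. ∎

**Proof of Theorem 3.** Use Lemma 5, noting that $h\ge\rho/2$. For $\bar F=J\nabla\bar f$, Assumption 2 gives
$$\langle\bar F(z),z-z^*\rangle=h|\bar F(z)|^2+\langle\bar F(z),P(z)-z^*\rangle\ge(h-\rho/2)|\bar F(z)|^2\ge0.$$
So $\bar f$ satisfies Assumption 1.

Let $|z|\le2e^TR$. Then $|F(\mathrm{Proj}\,z)|\le G_0+L(|z|+2R)$. By Lemma 4 and part 3 of Lemma 5, $\mathcal O(dT/\kappa)$ evaluations give $\hat v$ with error at most $e_0=4h\sqrt{dL\Delta}/\kappa$. One more evaluation, at $\hat P$, gives $\bar f(z)$ with error at most
$$\Delta+\frac{2e_0^2}h\le\frac{33d\Delta}{\kappa^2}\le\frac{(\epsilon/2)^2}{32(4L/\kappa)dT^6}.$$
This is the accuracy that Theorem 2 requires for $\bar f$ with tolerance $\epsilon/2$.

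Run that method, abandoning a run if an iterate or a query made outside the test leaves $\mathbb B_{e^TR}(0)$. The test queries within distance $R$ of the iterate. Until it is abandoned, a run therefore coincides with one whose oracle is accurate everywhere. By Theorem 1, each run still succeeds with probability at least $1/2$.

For the accepted point $z$, return $\hat P$. Its residual is at most $\epsilon/2+8\sqrt{dL\Delta}/\kappa\le\epsilon$. ∎

**Proof of Theorem 4.** Put $R_1=\delta/(dT^6)$ and $\eta=R_1\epsilon/8$. We construct an $\eta$-test at $z=(x,y)$.

*The inner run.* Keep a state $(v,B)$, starting from $(0,I/(TR_1^2))$, for at most $K$ steps. Abandon the run if it requests a point outside $\mathbb B_\delta(z)$. At each step, query
$$p=(x-v_x,y),\qquad q=p+v=(x,y+v_y).$$

If $\hat f(q)-\hat f(p)\ge R_1\epsilon/2$, query $z$ and stop. One of $\hat f(z)-\hat f(p)$ and $\hat f(q)-\hat f(z)$ is then at least $2\eta$. The corresponding move is an $\eta$-deviation, since $2\Delta\le\eta$ and $\delta\le R$.

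Otherwise apply Algorithm 1 with $\iota=0$ and with $R_1$ in place of $R$. Use the observation
$$\mathrm{clip}\Big(\frac{\hat f(Z)+(1-\tau)R_1\epsilon-\hat f(q)}{R_1\epsilon/2}\Big),\qquad Z=p+\tau v-\mu AX_2.\tag{9}$$

*Analysis.* Suppose that $z$ is not $(\delta,\epsilon)$-Goldstein stationary. By separation, there is $v^*$ with $|v^*|=R_1$ and $\langle g,v^*\rangle\ge R_1\epsilon$ for all $g\in\partial_\delta f(z)$. Define
$$\tilde f(z')=\min_{z''\in\mathbb B_\delta(z)}\Big\{f(z'')+\max_{g\in\partial_\delta f(z)}\langle g,z'-z''\rangle\Big\}.$$
This function is $L_0$-Lipschitz. It agrees with $f$ on $\mathbb B_\delta(z)$, by the mean value theorem for Clarke subgradients. Subadditivity of the inner maximum gives $\tilde f(z'-sv^*)\le\tilde f(z')-sR_1\epsilon$ for $s\ge0$. Hence $\langle\nabla\tilde f,v^*\rangle\ge R_1\epsilon$ almost everywhere.

Consider an ideal run that is never abandoned and receives the values of $\tilde f$ outside the ball. We apply Lemma 3 with target $v^*$. While $\Phi\le1$, (6) gives $|v|\le\delta/2$, so the segment $[p,q]$ lies in $\mathbb B_{\delta/2}(z)$.

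Let $H$ be (9) with $\tilde f(Z)$ in place of $\hat f(Z)$. Condition (5) holds because $2\Delta/(R_1\epsilon)\le2/(dT^5)$. By (3),
$$\mathcal LZ=\chi(v+Au)=\chi v^*.$$
Applying $\mathcal L$ to the numerator of $H$ therefore gives $\chi(\langle\nabla\tilde f(Z),v^*\rangle-R_1\epsilon)\ge0$ almost everywhere, which proves (P1).

The numerator is at least $R_1\epsilon/2-\Delta$ at $(\tau,Z)=(0,p)$, and at most $\Delta$ at $(1,q)$. At $t=\mp T$, the value of $\tau$ is within $e^{-T}$ of the corresponding endpoint, and $Z$ is within $\mathcal O(dT^5R_1e^{-T}(1+|\alpha|+|\beta|))$ of it. Since $H$ is $2L_0/(R_1\epsilon)$-Lipschitz in $Z$ and $2$-Lipschitz in $\tau$, (P2) follows. The same Lipschitz bound gives $|B^{1/2}\nabla_\beta H|\le2L_0/(R_1\epsilon)$, and hence (P3).

While $\Phi\le1$, we also have $\mu\|A\|\le\delta/(dT^4)$. A sample thus leaves $\mathbb B_\delta(z)$ only if $|X_2|>dT^4/2$, which has probability at most $e^{-T}$. By Lemma 3 and a union bound, the actual run finds a deviation with probability at least $1/2$.

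*The test.* Make $\lceil\log_2(400K)\rceil$ inner runs, and accept if none finds a deviation. This is an $\eta$-test with $\tilde{\mathcal O}(d^3)$ evaluations. Apply Theorem 1 with $G=L_0$. Its condition on $T$ holds for large $C$, and $\Delta=\eta/(dT^6)$.

Over at most $4K$ tests, the probability of accepting a non-stationary point is at most $0.01$. The total failure probability is at most $1/16+0.01$, and the total cost is $\tilde{\mathcal O}(d^5)$. ∎

**Proof of Corollary 2.** Average $1+\lceil16\sigma^2/\Delta^2\rceil$ answers at the same point. Their centred errors are martingale differences. By Chebyshev's inequality, the average is $\Delta$-accurate with conditional probability at least $3/4$.

Suppose the algorithm requests at most $N$ values. By Azuma's inequality, the median of $\mathcal O(\log(2N))$ such averages is $\Delta$-accurate except with probability $0.01/N$. The failure probabilities in the preceding proofs are at most $1/16+0.01$, and adding $0.01$ keeps them below $0.1$. The cost is $\tilde{\mathcal O}(N(1+\sigma^2/\Delta^2))$, which gives the three bounds. ∎

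**Proof of Proposition 1.** For part 1, put $s=4\epsilon/L$ and
$$f_\pm=\tfrac L4(|x|^2-|y|^2)\pm\tfrac{Ls^2}2\sin(x_1/s).$$
Both functions are convex-concave, have $L$-Lipschitz gradients, and have a saddle point within distance $s$ of the origin. We have $\partial_{x_1}f_+\ge2\epsilon$ for $x_1\ge0$ and $\partial_{x_1}f_-\le-2\epsilon$ for $x_1\le0$. So they share no $\epsilon$-stationary point, while $|f_+-f_-|\le\Gamma:=16\epsilon^2/L$.

For part 2, take $f_\pm=2\epsilon|x_1\pm2\delta|$. Their $(\delta,\epsilon)$-Goldstein stationary sets are the disjoint slabs $|x_1\pm2\delta|\le\delta$, and $|f_+-f_-|\le\Gamma:=8\delta\epsilon$.

If $\Delta\ge\Gamma/2$, the oracle can return $(f_++f_-)/2$ in both cases, so one success probability is at most $1/2$. Under Gaussian noise, the two laws of a transcript of $N$ evaluations have Kullback–Leibler divergence at most $N\Gamma^2/(2\sigma^2)$. Their total variation distance must be at least $0.8$. Pinsker's inequality gives $N\ge2.56\,\sigma^2/\Gamma^2$. ∎

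**Proof of Theorem 5.** We use Theorem 6.1 of Bernasconi et al. (2026). It provides a tolerance $\epsilon_0=k^{-\mathcal O(1)}$ for which the following task needs $2^{k^{\Omega(1)}}$ value and gradient queries by a deterministic algorithm. The input is $g:[0,1]^k\times[0,1]^k\to[-1,1]$, with $g$ and $\nabla g$ both $1$-Lipschitz. The output is a point at which no feasible change of one coordinate gives its player a first-order gain above $\epsilon_0$. Every $\epsilon_0$-stationary point in the sense of Definition 2 is a valid output.

*The instance.* Let $k=d/3$. Form the envelope $\bar g$ of Lemma 5 with $\kappa=h=\frac12$. Up to an additive constant,
$$\bar g(z)=|x|^2-|y|^2+\psi(z),\qquad\psi(0)=0,\qquad\nabla\psi=-2JP.$$
Thus $|\nabla\psi|\le2\sqrt{2k}$, and $\nabla\psi$ is $4$-Lipschitz.

Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put $\psi_1(z)=\psi(\omega(|z|/r_0)z)$, where $r_0=C_1\sqrt k$. The bound $|\nabla\psi_1|=\mathcal O(\sqrt k)$ does not depend on $C_1$. We can therefore fix $C_1$ so that
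$$g_1=|x|^2-|y|^2+\psi_1$$
has gradient norm above one whenever $|z|\ge r_0$. Moreover, $|\psi_1|=\mathcal O(k)$, $\nabla\psi_1$ is $\mathcal O(1)$-Lipschitz, and $\psi_1$ vanishes for $|z|\ge2r_0$.

Give the minimiser an extra variable $s\in\mathbb R^k$. For $|s^*|\le R$, put $\varrho=|s-s^*|/R$ and
$$f(z,s)=|x|^2-|y|^2+(1-\omega(8\varrho))\psi_1(z)+C_2k\sqrt{1+\varrho^2}.$$
Consider the Minty product at $(0,s^*)$. The quadratic part contributes $2|z|^2$. The term containing $\psi_1$ contributes zero for $\varrho\le\frac18$, and at least $-\mathcal O(k)$ elsewhere. The last term contributes $C_2k\varrho^2/\sqrt{1+\varrho^2}$. So Assumption 1 holds for a large absolute constant $C_2$. Since $R\ge d$, the gradient of $f$ has an absolute Lipschitz constant $L$.

*The simulation.* For $\varrho\ge\frac14$, we have $\nabla_zf=\nabla g_1$ and $|\nabla_sf|\le C_2k/R$. Answer every query with $(\nabla g_1(z),0)$, computed to accuracy $1/R$. By part 3 of Lemma 5, each answer costs $\mathcal O(\log R)=\mathcal O(d)$ queries to $\nabla g$. The answers do not depend on $s^*$.

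Suppose the algorithm makes at most $N<4^k-1$ queries. By comparing volumes, some $s^*\in\mathbb B_R(0)$ is farther than $R/4$ from the $s$-components of all the queries and of the output. For this $s^*$, all answers have error at most $Cd/R$.

The output therefore satisfies $|\nabla g_1(z)|\le d^{-C}$. This forces $|z|<r_0$, where $\nabla g_1=\nabla\bar g$. By Lemma 5, $\mathcal O(d)$ more queries yield a $2d^{-C}$-stationary point of $g$. For large $C$, this solves the cited task with $\mathcal O((N+1)d)$ queries. Hence $N\ge2^{d^c}$ for some absolute $c>0$. ∎
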